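# On the operations on convex functions which commute with the second conjugate

Claude

*Autonomous unpublished manuscript*

**Abstract** On the bidual, the second conjugate of a sum of convex functions is known under qualification conditions, that of a convolution up to a weak\* closure, and that of Maréchal's function $f\vartriangle g$ exactly. We determine how far the last two formulas extend. We consider all the natural operations (monotone, compatible with linear operators and nondegenerate) on nonnegative lower semicontinuous convex functions vanishing at the origin. Such an operation commutes with biconjugation up to a weak\* closure if and only if it is built from Minkowski combinations of level sets. A natural operation on $n$ functions of separate variables commutes with biconjugation exactly if and only if it is a generalized perspective, described by $n$ signs and one convex function of $2n$ real variables. A natural operation on functions of a common variable can do so only if it depends on just one of them. In each case, validity on a single nonreflexive Banach space implies validity on all normed spaces.

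**Keywords** Biconjugate · Convex function · Convolution · Max-convolution · Natural operation · Perspective function · Reflexivity

**Mathematics Subject Classification (2020)** 46N10 · 46B10 · 49N15 · 52A41

## 1 Introduction

The second conjugate of a proper lower semicontinuous convex function on a normed space $X$ extends that function to $X^{**}$, and one would like this extension to respect the operations of convex analysis. Zălinescu [12] examined the usual operations one by one, and three kinds of behaviour appear in his results. The formulas for the sum and the maximum require a qualification condition. Those for the convolution and the max-convolution require only properness, but contain a weak\* closure [12, Prop. 4]. For the operation of Maréchal [9] one has simply $(f\vartriangle g)^{**}=f^{**}\vartriangle g^{**}$ [12, Prop. 10]. Other conditions for particular operations are given in [3,5,6], and the formula for the sum fails in every nonreflexive space [11, p. 212].

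In this paper the operation itself is the unknown. It acts on nonnegative lower semicontinuous convex functions vanishing at $0$, and we assume only that it is natural in the sense of Sect. 2. No continuity and no explicit expression are assumed. Within this class we prove converses of the last two formulas.

- The formula with a weak\* closure holds exactly for the operations which commute with linear images. These are the *level convolutions* (Proposition 2).
- For functions of separate variables, the formula without closure holds exactly for the *perspective operations*. This family is stable under conjugation and contains a normalized form of Maréchal's operation (Propositions 3 and 4).
- For functions of a common variable, the formula without closure fails for every operation which depends on at least two of its arguments (Proposition 5).

For each operation outside these families, the corresponding formula fails in *every* nonreflexive Banach space. The reason is that the passage from such a space to its bidual can imitate both the image of a function by a linear functional and its restriction to a line (Lemmas 2 and 3).

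## 2 Notation and preliminary results

All spaces are real normed spaces, the space $\{0\}$ being allowed, and $L(X,Y)$ is the space of continuous linear operators. We regard $X$ as a subspace of $X^{**}$. We set $\mathbb P:=(0,\infty)$, order $\mathbb R^m$ coordinatewise, and fix a free ultrafilter $\mathcal U$ on the positive integers.

As in [12], $\Gamma(X)$ is the class of proper lower semicontinuous (lsc) convex functions on $X$. The lsc hull and the lsc convex hull of $f$ are $\overline f$ and $\overline{\operatorname{conv}}f$, and its level sets are $[f\le r]$ and $[f<r]$. Closures refer to the norm unless $w^*$ is indicated. The indicator function of $C$ is $\iota_C$, and $\iota_0:=\iota_{\{0\}}$. For $A\in L(X,Y)$ we put $(Af)(y):=\inf\{f(x)\mid Ax=y\}$, so that $(\overline{Af})^*=f^*\circ A^*$. In particular, $\overline{x^*f}$ is a function on $\mathbb R$ when $x^*\in X^*$. The convolution and the max-convolution are
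$$(f\Box g)(x):=\inf_{y\in X}\,[f(y)+g(x-y)],\qquad (f\Diamond g)(x):=\inf_{y\in X}\,[f(y)\vee g(x-y)].$$

For a function $h$ on $X^{**}$, we denote by $h^\star$ the restriction of $h^*$ to $X^*$. By the biconjugate theorem, for $f\in\Gamma(X)$ the function $f^{**}$ extends $f$, and it is the greatest $w^*$-lsc function on $X^{**}$ whose restriction to $X$ is at most $f$.

We work mainly with the class
$$\Gamma_+(X):=\{f\in\Gamma(X)\mid f\ge 0=f(0)\},$$
whose members are called geometric convex functions in [2]. These classes are preserved by conjugation, by suprema, and by the maps $f\mapsto f\circ A$ and $f\mapsto\overline{Af}$.

For $f\in\Gamma_+(X)$ let $(fs)(x):=sf(x/s)$ if $s>0$, and let $f0:=\sup_{s>0}fs$ be the recession function. Put
$$L_f(p):=[fs\le t]\qquad\text{for }p=(s,t)\in\mathbb R_+^2 .$$
By [12, Prop. 8], the set $\{(x,p)\mid p\in\mathbb R^2_+,\ x\in L_f(p)\}$ is a closed convex cone, and $0\in L_f(p)\subset L_f(p')$ for $p\le p'$. With the convention $0f:=\iota_{\operatorname{dom}f}$, relations (5) and (6) of [12] give
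$$(\sigma f)^*=f^*\sigma\qquad\forall\sigma\ge0. \tag{1}$$

Boldface letters denote $n$-tuples of functions, on which conjugates, images and restrictions act componentwise. For $\mathbf f\in\Gamma_+(X)^n$, $\mathbf g\in\Gamma_+(Y)^n$ and $A\in L(X,Y)$, we write $A:\mathbf f\to\mathbf g$ if $g_i\circ A\le f_i$ for all $i$.

A *natural operation* is a rule $\Phi$ which assigns a function $\Phi(\mathbf f)\in\Gamma_+(X)$ to every normed space $X$ and every $\mathbf f\in\Gamma_+(X)^n$, in such a way that
$$A:\mathbf f\to\mathbf g\ \Longrightarrow\ \Phi(\mathbf g)\circ A\le\Phi(\mathbf f), \tag{N1}$$
$$\Phi(0,\dots,0)=0,\qquad \Phi(\iota_0,\dots,\iota_0)=\iota_0. \tag{N2}$$
A *natural operation in separate variables* assigns to functions $f_i\in\Gamma_+(X_i)$, $1\le i\le n$, a function $\Psi(\mathbf f)\in\Gamma_+(X_1\times\dots\times X_n)$. It is required to satisfy (N2) and the following version of (N1): if $A_i:f_i\to g_i$ for all $i$, then $\Psi(\mathbf g)\circ(A_1\times\dots\times A_n)\le\Psi(\mathbf f)$.

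Condition (N1) is the analogue of the property defining exact interpolation functors [1]. It implies monotonicity and invariance under isomorphisms. It also gives
$$A:\mathbf f\to\mathbf g\ \Longrightarrow\ \Phi(\mathbf f)^*\circ A^*\le\Phi(\mathbf g)^*. \tag{2}$$
The operations $f+g$, $f\vee g$, $\overline{f\Box g}$, $\overline{f\Diamond g}$, $\overline{\operatorname{conv}}\min\{f,g\}$, $\alpha f$ with $\alpha>0$, and $f(\alpha\,\cdot)$ with $\alpha\neq0$ are natural. So is every finite expression composed of them.

The two formulas to be studied are
$$\Phi(\mathbf f)^{**}=\overline{\Phi(\mathbf f^{**})}^{\,w^*}, \tag{C}$$
$$\Phi(\mathbf f)^{**}=\Phi(\mathbf f^{**}). \tag{E}$$
Here $\Phi(\mathbf f^{**})$ is computed in the normed space $X^{**}$, so a closure occurring in the definition of $\Phi$ is a norm closure. Clearly (E) implies (C). By the biconjugate theorem, (C) is equivalent to
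$$\Phi(\mathbf f)^*=\Phi(\mathbf f^{**})^\star. \tag{3}$$
We say that a formula *holds on $X$* if it holds for every $\mathbf f\in\Gamma_+(X)^n$. Both formulas hold trivially on reflexive spaces. Nonreflexivity will be used only through the next lemma.

**Lemma 1** *Let $Z$ be a nonreflexive Banach space and let $E_k$, $k\ge1$, be finite dimensional spaces. There exist bounded sequences $(z_k)\subset Z$, $(z_k^*)\subset Z^*$ and operators $W_k\in L(E_k,Z)$, $V_k\in L(Z,E_k)$ such that, for all $k,m$,*
$$\langle z_m,z_k^*\rangle=\begin{cases}1&\text{if }k\le m,\\0&\text{if }k>m,\end{cases}\qquad V_kW_m=\begin{cases}\mathrm{Id}&\text{if }k=m,\\0&\text{if }k\ne m,\end{cases}\qquad V_kz_m=0,\quad z_k^*\circ W_m=0. \tag{4}$$
*One may require in addition either one of the conditions $\|W_k\|\to0$, $\|V_k\|\to0$.*

*Proof* By a theorem of James [8], there are bounded sequences $(b_j)\subset Z$ and $(b_i^*)\subset Z^*$ with $\langle b_j,b_i^*\rangle=1$ for $i\le j$ and $\langle b_j,b_i^*\rangle=0$ for $i>j$. Set
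$$z_k:=b_{2k},\qquad z_k^*:=b_{2k}^*,\qquad w_l:=b_{2l+1}-b_{2l},\qquad w_l^*:=b_{2l+1}^*-b_{2l+2}^*.$$
Then $\langle w_l,b_i^*\rangle=\delta_{i,2l+1}$ and $\langle b_j,w_l^*\rangle=\delta_{j,2l+1}$. Hence $(w_l,w_l^*)$ is a biorthogonal system, and $\langle w_l,z_k^*\rangle=\langle z_k,w_l^*\rangle=0$.

Choose disjoint sets $N_k$ of indices with $|N_k|=\dim E_k$, and a basis $(e_l)_{l\in N_k}$ of $E_k$. Put $W_ke_l:=w_l$ for $l\in N_k$ and $V_kz:=\sum_{l\in N_k}\langle z,w_l^*\rangle e_l$. This gives (4). For the last assertion replace $(W_k,V_k)$ by $(\alpha_kW_k,\alpha_k^{-1}V_k)$ with suitable $\alpha_k>0$. □

## 3 The biconjugates of level convolutions

A *pattern* is a finite, possibly empty, list $\omega=((i_j,a_j,r_j))_{j=1}^m$ with *types* $i_j\in\{1,\dots,n\}$, *coefficients* $a_j\in\mathbb R\setminus\{0\}$ and *levels* $r_j\in\mathbb R$. Let $\Omega$ be the set of all patterns, and let $\Omega_+$ consist of those whose levels are all positive. For $\mathbf f\in\Gamma(X)^n$ and a *cost* $c:\Omega\to(-\infty,\infty]$ define
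$$\omega[\mathbf f]:=\sum_{j=1}^m a_j\,[f_{i_j}<r_j],\qquad \Box_c(\mathbf f):=\overline{\operatorname{conv}}\,\inf_{\omega\in\Omega}\big(c(\omega)+\iota_{\omega[\mathbf f]}\big),$$
the empty sum being $\{0\}$.

We call $c$ *admissible* if $c\ge0$, $c(\emptyset)=0$, $c=\infty$ outside $\Omega_+$, and $c$ is finite at some nonempty pattern. A *level convolution* is the restriction to the classes $\Gamma_+$ of $\Box_c$ with $c$ admissible.

For instance, assign to the patterns $((1,1,r_1),(2,1,r_2))$ the cost $r_1+r_2$, respectively $r_1\vee r_2$, and to all the others the cost $\infty$. One obtains $\overline{f_1\Box f_2}$, respectively $\overline{f_1\Diamond f_2}$. On $\Gamma_+$ the result is unchanged if one keeps only positive levels and puts $c(\emptyset)=0$, so both operations are level convolutions. The next result thus extends the closure formulas of [12, Prop. 4 (ii), (iii)] for lsc functions.

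**Proposition 1** *Let $c$ be a cost and let $\mathbf f\in\Gamma(X)^n$ be such that $\Box_c(\mathbf f)$ is proper. Then $\Box_c(\mathbf f)^{**}=\overline{\Box_c(\mathbf f^{**})}^{\,w^*}$. Moreover, every level convolution is a natural operation.*

*Proof* The description of $f_i^{**}$ as a $w^*$-lsc hull gives $[f_i<r]\subset[f_i^{**}<r]\subset\overline{[f_i<r]}^{\,w^*}$. Hence $\omega[\mathbf f]\subset\omega[\mathbf f^{**}]\subset\overline{\omega[\mathbf f]}^{\,w^*}$, and so
$$\Box_c(\mathbf f)^*=\sup_{c(\omega)<\infty}\big(\iota_{\omega[\mathbf f]}^*-c(\omega)\big)=\sup_{c(\omega)<\infty}\big(\iota_{\omega[\mathbf f^{**}]}^\star-c(\omega)\big)=\Box_c(\mathbf f^{**})^\star .$$
This function is proper, and the formula follows by taking conjugates.

If $c$ is admissible, then $\Box_c$ maps $\Gamma_+(X)^n$ into $\Gamma_+(X)$ and satisfies (N2). If $A:\mathbf f\to\mathbf g$, then $A(\omega[\mathbf f])\subset\omega[\mathbf g]$. Thus $\Box_c(\mathbf g)\circ A$ is a lsc convex minorant of every function $c(\omega)+\iota_{\omega[\mathbf f]}$, which gives (N1). □

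For the converse we first realize the image by a functional inside a bidual.

**Lemma 2** *Let $Z$ be a nonreflexive Banach space, $X$ a normed space, $\mathbf f\in\Gamma_+(X)^n$ and $e^*\in X^*\setminus\{0\}$. There exist $\mathbf g\in\Gamma_+(Z)^n$ and operators*
$$T_m:\mathbf g\to\mathbf f\quad(m\ge1),\qquad S:\overline{e^*\mathbf f}\to\mathbf g^{**}$$
*such that $(T_m^*e^*)$ is bounded and its $w^*$-limit $z^*\in Z^*$ along $\mathcal U$ satisfies $\langle z^*,S1\rangle=1$.*

*Proof* Take $e\in X$ with $\langle e,e^*\rangle=1$ and consider the projection $Qx:=x-\langle x,e^*\rangle e$. Since subsets of $\mathbb R^2$ are separable, there is a sequence $(d_k)\subset X$ with the following property: for every $i$, the points $(\langle d_k,e^*\rangle,f_i(d_k))$ with $d_k\in\operatorname{dom}f_i$ are dense in $\{(\langle x,e^*\rangle,f_i(x))\mid x\in\operatorname{dom}f_i\}$.

Apply Lemma 1 to the $Q$-invariant spaces $E_k:=\operatorname{span}\{e,d_1,\dots,d_k\}$, with $\|W_k\|\to0$. Define $S_k\in L(E_k,Z)$ and $T_m\in L(Z,X)$ by
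$$S_kx:=\langle x,e^*\rangle z_k+W_kQx,\qquad T_mz:=\langle z,z_1^*-z_{m+1}^*\rangle e+\sum_{l\le m}QV_lz .$$
By (4), for $x\in E_k$ we have $T_mS_kx=x$ if $k\le m$ and $T_mS_kx=0$ if $k>m$.

Put $g_i:=\sup_m f_i\circ T_m\in\Gamma_+(Z)$. Then $T_m:\mathbf g\to\mathbf f$. Because $f_i\ge0=f_i(0)$, we also have $g_i(S_kx)=f_i(x)$ for $x\in E_k$.

Let $z^{**}$ be the $w^*$-limit of $(z_k)$ along $\mathcal U$. If $x\in\bigcup_kE_k$, then $S_kx$ is defined for large $k$ and $w^*$-converges along $\mathcal U$ to $\langle x,e^*\rangle z^{**}$. Therefore
$$g_i^{**}(\langle x,e^*\rangle z^{**})\le f_i(x).$$
The function $\tau\mapsto g_i^{**}(\tau z^{**})$ is lsc. By the choice of $(d_k)$, the inequality extends to all $x\in X$, and this function is at most $\overline{e^*f_i}$. So $S\tau:=\tau z^{**}$ satisfies $S:\overline{e^*\mathbf f}\to\mathbf g^{**}$.

Finally, the sequence $T_m^*e^*=z_1^*-z_{m+1}^*$ is bounded, and $\langle z_k,T_m^*e^*\rangle=1$ for $m\ge k$. Hence $\langle z_k,z^*\rangle=1$ for all $k$, and $\langle z^*,z^{**}\rangle=1$. □

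Next we attach a cost to an arbitrary natural operation $\Phi$. Given a family $((i_j,r_j))_{j\in I}$ of types and positive levels, define for finitely supported $\lambda\in\mathbb R^I$
$$u_i(\lambda):=\begin{cases}\sum_j r_j\lambda_j&\text{if }\lambda\ge0,\ \sum_j\lambda_j\le1,\text{ and }\lambda_j=0\text{ whenever }i_j\ne i,\\ \infty&\text{otherwise.}\end{cases} \tag{5}$$
For $\omega\in\Omega_+$ of length $m$ this yields a tuple $\mathbf u^\omega\in\Gamma_+(\mathbb R^m)^n$, which does not depend on the vector $a=(a_1,\dots,a_m)$ of coefficients. Set
$$c_\Phi(\omega):=\Phi(\mathbf u^\omega)(a)\quad\text{for }\omega\in\Omega_+,\qquad c_\Phi(\omega):=\infty\quad\text{otherwise}.$$

For $\omega,\omega'\in\Omega_+$ and $\theta\in(0,1)$, let $(1-\theta)\omega\oplus\theta\omega'$ be the concatenation of the two lists, with their coefficients multiplied by $1-\theta$ and $\theta$, respectively. Apply (N1) to the injections of $\mathbb R^m$ and $\mathbb R^{m'}$ into $\mathbb R^{m+m'}$ and use convexity. This gives
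$$c_\Phi\big((1-\theta)\omega\oplus\theta\omega'\big)\le(1-\theta)c_\Phi(\omega)+\theta c_\Phi(\omega'). \tag{6}$$

**Proposition 2** *For a natural operation $\Phi$ the following are equivalent:*

(i) *formula* (C) *holds on every normed space;*

(ii) *formula* (C) *holds on some nonreflexive Banach space;*

(iii) *$\Phi(\overline{A\mathbf f})=\overline{A\Phi(\mathbf f)}$ for all normed spaces $X,Y$, all $A\in L(X,Y)$ and all $\mathbf f\in\Gamma_+(X)^n$;*

(iv) *$\Phi$ is a level convolution.*

*In this case, for every $\mathbf f\in\Gamma_+(X)^n$,*
$$\Phi(\mathbf f)=\overline{\varphi},\qquad\text{where}\quad\varphi:=\inf_{\omega\in\Omega_+}\big(c_\Phi(\omega)+\iota_{\omega[\mathbf f]}\big). \tag{7}$$

*Proof* Proposition 1 gives (iv) ⇒ (i), and (i) ⇒ (ii) is obvious.

(ii) ⇒ (iii). Assume that (C) holds on the nonreflexive Banach space $Z$. We claim that, for every normed space $X$,
$$\Phi(\mathbf f)^*(e^*)=\Phi(\overline{e^*\mathbf f})^*(1)\qquad\forall\,\mathbf f\in\Gamma_+(X)^n,\ \forall\, e^*\in X^*. \tag{8}$$
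For $e^*=0$ both sides vanish, by (N2). Let $e^*\ne0$. The inequality $\le$ is (2) applied to $e^*:\mathbf f\to\overline{e^*\mathbf f}$. With the objects of Lemma 2 we have
$$\Phi(\overline{e^*\mathbf f})^*(1)\le\Phi(\mathbf g^{**})^\star(z^*)=\Phi(\mathbf g)^*(z^*)\le\sup_m\Phi(\mathbf g)^*(T_m^*e^*)\le\Phi(\mathbf f)^*(e^*).$$
Here we used, in order, (2) for $S$, relation (3) on $Z$, the $w^*$-lower semicontinuity of $\Phi(\mathbf g)^*$, and (2) for $T_m$. This proves (8).

Let now $A\in L(X,Y)$ and $y^*\in Y^*$. The functions $\overline{y^*\overline{Af_i}}$ and $\overline{(A^*y^*)f_i}$ belong to $\Gamma_+(\mathbb R)$ and have the same conjugate, so they coincide. Using (8) twice we get
$$\Phi(\overline{A\mathbf f})^*(y^*)=\Phi(\mathbf f)^*(A^*y^*)=\big(\overline{A\Phi(\mathbf f)}\big)^*(y^*),$$
and (iii) follows.

(iii) ⇒ (iv). Fix $\mathbf f\in\Gamma_+(X)^n$ and let $\varphi$ be as in (7). Let $\omega\in\Omega_+$ and $x\in\omega[\mathbf f]$, say $x=\sum_ja_jx_j$ with $f_{i_j}(x_j)<r_j$. By convexity and $f_i(0)=0$, the operator $A\lambda:=\sum_j\lambda_jx_j$ satisfies $A:\mathbf u^\omega\to\mathbf f$. Hence $\Phi(\mathbf f)(x)\le c_\Phi(\omega)$. This shows that $\Phi(\mathbf f)\le\varphi$.

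Let now $((i_j,x_j,r_j))_{j\in I}$ be the family of *all* triples $(i,x,r)$ with $f_i(x)<r<\infty$. Let $U$ be the space of finitely supported $\lambda\in\mathbb R^I$, normed by $\sum_j(1+\|x_j\|)|\lambda_j|$, and define $\mathbf u$ on $U$ by (5). Each $u_i$ has a closed domain, on which it is the supremum of the finite partial sums of $\sum_j r_j\lambda_j$. Thus $\mathbf u\in\Gamma_+(U)^n$.

The operator $B\lambda:=\sum_j\lambda_jx_j$ is continuous and $f_i\circ B\le u_i$. Also $(Bu_i)(x)\le r$ whenever $f_i(x)<r$. Hence $B\mathbf u=\mathbf f$, and (iii) gives $\Phi(\mathbf f)=\overline{B\Phi(\mathbf u)}$.

Take $a\in U$, and let $\omega$ consist of the triples $(i_j,a_j,r_j)$ with $a_j\ne0$. Then $Ba\in\omega[\mathbf f]$. The operator $R$ of restriction to the support of $a$ satisfies $R:\mathbf u\to\mathbf u^\omega$. Therefore $\varphi(Ba)\le c_\Phi(\omega)\le\Phi(\mathbf u)(a)$.

We have obtained $\Phi(\mathbf f)\le\varphi\le B\Phi(\mathbf u)$, and (7) follows by taking lsc hulls. In particular $\overline\varphi$ is convex, so $\Phi=\Box_{c_\Phi}$. The cost $c_\Phi$ is finite at some nonempty pattern because $\Phi(0,\dots,0)=0$. Hence it is admissible. □

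Note that the equivalence of (iii) and (iv) has a geometric precedent. Gardner, Hug and Weil [7] identified the projection covariant operations between origin-symmetric compact convex sets with the $M$-additions. The use of the tuple $\mathbf u$ follows the idea of the orbit construction in [1]. The essential point here is that (iii) is forced by the biconjugate formula on a single space.

By (7), two natural operations which satisfy (C) on a nonreflexive Banach space and agree on all the tuples $\mathbf u^\omega$ are equal. This is a convenient test.

Consider for example $\Phi(f):=f+f(\cdot/2)$. On the functions (5) it agrees with $f\mapsto\frac32f$, which satisfies (C), but the two operations differ at $f(x)=x^2$. Consequently, on every nonreflexive Banach space $Z$ there is $f\in\Gamma_+(Z)$ with
$$\big(f+f(\cdot/2)\big)^{**}\ne f^{**}+f^{**}(\cdot/2).$$

As a second example take $\Phi(f,g):=\overline{f\Box g}+\overline{f\Diamond g}$. Both terms satisfy (C), and they are within a factor $2$ of each other. On the pairs $\mathbf u^\omega$, this operation agrees with the level convolution which gives the patterns $((1,1,r_1),(2,1,r_2))$ the cost $r_1+r_2+(r_1\vee r_2)$. For $f=|\cdot|$ and $g=2|\cdot|$ on $\mathbb R$, however, their values at $1$ are $5/3$ and $2$. So (C) fails for $\Phi$ on every nonreflexive Banach space.

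## 4 The biconjugates of perspective operations

We write the points of $\mathbb R^{2n}$ as $p=(p_1,\dots,p_n)$ with $p_i=(s_i,t_i)$. For $\kappa:\mathbb R_+^{2n}\to[0,\infty]$, $\varepsilon\in\{-1,1\}^n$ and $f_i\in\Gamma_+(X_i)$, set
$$\triangle_{\kappa,\varepsilon}(\mathbf f)(x_1,\dots,x_n):=\inf\{\kappa(p)\mid p\in\mathbb R^{2n}_+,\ \varepsilon_ix_i\in L_{f_i}(p_i)\text{ for all }i\}. \tag{9}$$
We call $\kappa$ a *kernel* if it is convex, lsc and nondecreasing, vanishes at $0$, is finite at some point of $\mathbb P^{2n}$, and has bounded sublevel sets. In this case $\triangle_{\kappa,\varepsilon}$ is called a *perspective operation*. The idea of building operations from the cones generated by epigraphs goes back to [10, Sect. 5].

In the following examples all the signs equal $1$.

- The kernels $t_1+t_2+\iota_{\{s_1,s_2\le1\}}$ and $(t_1\vee t_2)+\iota_{\{s_1,s_2\le1\}}$ give $f(x)+g(y)$ and $f(x)\vee g(y)$.
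- For $n=1$, the kernel $s+\iota_{\{t\le1\}}$ gives the gauge transform of [2].
- The kernel $t_1+\iota_{\{s_2\le1,\ s_1+t_2\le1\}}$ gives the function equal to $(fs)(x)$ with $s=1-g(y)$ if $g(y)\le1$, and to $\infty$ otherwise. This is Maréchal's function $f\vartriangle(g-1+\iota_{[g\le1]})$.

For $q\in\mathbb R^{2n}$ with $q_i=(\sigma_i,\tau_i)$, put $[p,q]:=\sum_i(s_i\tau_i+t_i\sigma_i)$. To a kernel $\kappa$ we associate
$$\kappa^\circ(q):=\sup\{[p,q]-\kappa(p)\mid p\in\mathbb R^{2n}_+\},\qquad q\in\mathbb R^{2n}_+ .$$
Up to a permutation of the coordinates this is the monotone conjugate of $\kappa$. It is therefore convex, lsc and nondecreasing, and $\kappa^{\circ\circ}=\kappa$ [10, Th. 12.4]. Clearly $\kappa^\circ(0)=0$. Since $\kappa(p)\ge\delta\|p\|-1$ for some $\delta>0$, the function $\kappa^\circ$ is finite near $0$. Since $\kappa$ is finite at a point of $\mathbb P^{2n}$, the sublevel sets of $\kappa^\circ$ are bounded. Thus $\kappa^\circ$ is a kernel.

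**Proposition 3** *Let $\kappa$ be a kernel and $\varepsilon\in\{-1,1\}^n$. Then $\triangle_{\kappa,\varepsilon}$ is a natural operation in separate variables, and the infimum in* (9) *is attained when finite. For all normed spaces $X_i$ and all $f_i\in\Gamma_+(X_i)$,*
$$\triangle_{\kappa,\varepsilon}(\mathbf f)^*=\triangle_{\kappa^\circ,\varepsilon}(\mathbf f^*),\qquad \triangle_{\kappa,\varepsilon}(\mathbf f)^{**}=\triangle_{\kappa,\varepsilon}(\mathbf f^{**}).$$

*Proof* The constraints in (9) define a closed convex cone in the variables $(x,p)$, and $\kappa$ has compact sublevel sets. Hence $F:=\triangle_{\kappa,\varepsilon}(\mathbf f)$ is convex and lsc, and the infimum is attained when finite. Also $F\ge0=F(0)$. Condition (N2) is immediate. Condition (N1) holds because $A:f\to g$ implies $A(L_f(p))\subset L_g(p)$.

The second formula follows by applying the first one twice. To prove the first, we may assume that $\varepsilon=(1,\dots,1)$.

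If $x\in L_f(s,t)$ and $x^*\in L_{f^*}(\sigma,\tau)$, then $\langle x,x^*\rangle\le s\tau+t\sigma$. For $s,\sigma>0$ this follows from the Young–Fenchel inequality at $(x/s,x^*/\sigma)$. In general, replace $s,\sigma$ by $s+\delta,\sigma+\delta$ and let $\delta\downarrow0$. Adding these inequalities for $f_1,\dots,f_n$ and using $[p,q]\le\kappa(p)+\kappa^\circ(q)$, we get $F^*\le\triangle_{\kappa^\circ,\varepsilon}(\mathbf f^*)$.

Conversely, let $\gamma:=F^*(x_1^*,\dots,x_n^*)<\infty$, and denote by $p^+$ the positive part of $p$. The sets
$$C:=\Big\{\Big(p,\sum_i\langle x_i,x_i^*\rangle\Big)\ \Big|\ p\in\mathbb R^{2n}_+,\ x_i\in L_{f_i}(p_i)\Big\},\qquad D:=\{(p,\rho)\mid\rho>\kappa(p^+)+\gamma\}$$
are disjoint convex subsets of $\mathbb R^{2n}\times\mathbb R$, and $C$ is a cone. So there is $(q,\mu)\ne0$ such that $[p,q]-\mu\rho$ is nonnegative on $C$ and nonpositive on $D$.

Clearly $\mu\ge0$. Since $\kappa(p^+)$ is finite on a neighborhood of $0$, the equality $\mu=0$ would force $q=0$. We may therefore take $\mu=1$. The inequality on $C$ with all $x_i=0$ gives $q\ge0$, and the inequality on $D$ gives $\kappa^\circ(q)\le\gamma$.

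Now take $x_i\in\operatorname{dom}f_i$ and $p_i=(1,f_i(x_i))$, all the other components being zero. We obtain $\langle x_i,x_i^*\rangle\le\tau_i+\sigma_if_i(x_i)$. By (1), this means that $x_i^*\in L_{f_i^*}(q_i)$. Hence $\triangle_{\kappa^\circ,\varepsilon}(\mathbf f^*)(x_1^*,\dots,x_n^*)\le\gamma$. □

Note that for Maréchal's operation the conjugate is computed in [9] and [12, Prop. 9], without our normalization at the origin; see [4] for further results on perspectives with nonlinear scaling. The device of applying the conjugate formula twice is that of [12, Prop. 10].

To show that there are no other examples we need the following counterpart of Lemma 2.

**Lemma 3** *Let $Z$ be a nonreflexive Banach space, $X$ a finite dimensional space, $\mathbf f\in\Gamma_+(X)^n$ and $e\in X$. There exist $\mathbf g\in\Gamma_+(Z)^n$ and operators*
$$S_m:\mathbf f\to\mathbf g\quad(m\ge1),\qquad T:\mathbf g^{**}\to\mathbf f|_{\mathbb Re}$$
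*such that $(S_me)$ is bounded and its $w^*$-limit $z^{**}\in Z^{**}$ along $\mathcal U$ satisfies $Tz^{**}=e$.*

*Proof* If $e=0$, take $\mathbf g$, $S_m$ and $T$ equal to zero. Otherwise choose $e^*\in X^*$ with $\langle e,e^*\rangle=1$ and let $Qx:=x-\langle x,e^*\rangle e$. Apply Lemma 1 with $E_k=X$ and $\|V_k\|\to0$, and set
$$S_mx:=\langle x,e^*\rangle z_m+\sum_{l\le m}W_lQx,\qquad T_kz:=\langle z,z_k^*\rangle e+QV_kz .$$
By (4), $T_kS_m=\mathrm{Id}$ for $k\le m$ and $T_kS_m=0$ for $k>m$. Hence $g_i:=\sup_kf_i\circ T_k\in\Gamma_+(Z)$ satisfies $g_i\circ S_m=f_i$. Moreover, $S_me=z_m$.

The function $f_i\circ T_k^{**}$ is $w^*$-lsc on $Z^{**}$ and is at most $g_i$ on $Z$. Thus $f_i\circ T_k^{**}\le g_i^{**}$. Since $\|V_k\|\to0$, for $\zeta\in Z^{**}$ we have
$$T\zeta:=\lim_{\mathcal U}T_k^{**}\zeta=\Big(\lim_{\mathcal U}\langle z_k^*,\zeta\rangle\Big)e .$$
This defines $T\in L(Z^{**},\mathbb Re)$, and $f_i\circ T\le g_i^{**}$ because $f_i$ is lsc. Finally, $\langle z_k^*,z^{**}\rangle=1$ for every $k$, so $Tz^{**}=e$. □

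**Proposition 4** *For a natural operation $\Psi$ in separate variables the following are equivalent:*

(i) *$\Psi(\mathbf f)^{**}=\Psi(\mathbf f^{**})$ for all normed spaces $X_i$ and all $f_i\in\Gamma_+(X_i)$;*

(ii) *there is a nonreflexive Banach space $Z$ such that this equality holds for all $f_1,\dots,f_n\in\Gamma_+(Z)$;*

(iii) *$\Psi=\triangle_{\kappa,\varepsilon}$ for some kernel $\kappa$ and some $\varepsilon\in\{-1,1\}^n$.*

*Moreover, $\kappa$ and $\varepsilon$ are uniquely determined by $\Psi$.*

*Proof* Proposition 3 gives (iii) ⇒ (i), and (i) ⇒ (ii) is obvious. Assume (ii).

*Step 1: representation by patterns.* First observe that
$$\Psi(\mathbf f)(x)=\infty\quad\text{if }x_i\notin\overline{\operatorname{span}}\operatorname{dom}f_i\text{ for some }i. \tag{10}$$
Indeed, take $A_i\in X_i^*$ vanishing on $\operatorname{dom}f_i$ with $A_ix_i=1$, and take $A_l:=0\in X_l^*$ for $l\ne i$. Then $A_l:f_l\to\iota_0$ for every $l$, and (10) follows from (N1) and (N2).

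For functions on a common space $X$ define $\Phi(\mathbf f):=\overline{\Sigma\Psi(\mathbf f)}$, where $\Sigma:X^n\to X$ is the addition. This is a natural operation, and $\Phi(\mathbf f)^*(x^*)=\Psi(\mathbf f)^*(x^*,\dots,x^*)$. By (ii), $\Phi$ satisfies (3) on $Z$. Therefore (7) holds; write $c:=c_\Phi$.

Given $f_i\in\Gamma_+(X_i)$, let $J_i$ be the injection of $X_i$ into $X:=X_1\times\dots\times X_n$, and let $\tilde{\mathbf f}:=(J_1f_1,\dots,J_nf_n)\in\Gamma_+(X)^n$. Applying (N1) to the injections and to the coordinate projections, we get
$$\Psi(\tilde{\mathbf f})(J_1x_1,\dots,J_nx_n)=\Psi(\mathbf f)(x_1,\dots,x_n).$$
By (10), $\Psi(\tilde{\mathbf f})$ is infinite at all the other points of $X^n$. Consequently,
$$\Psi(\mathbf f)=\Phi(\tilde{\mathbf f})=\overline{\inf_{\omega\in\Omega_+}\big(c(\omega)+\iota_{\omega[\tilde{\mathbf f}]}\big)}. \tag{11}$$

For $\omega\in\Omega_+$, group the coordinates of $\mathbb R^m$ by type, so that $\mathbb R^m=U_1\times\dots\times U_n$ and $a=(a^1,\dots,a^n)$. Since $u_i^\omega$ is infinite outside $U_i$, the first equality in (11) gives
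$$c(\omega)=\Psi(u_1^\omega|_{U_1},\dots,u_n^\omega|_{U_n})(a^1,\dots,a^n). \tag{12}$$

*Step 2: restriction to lines.* We claim that, when all the $X_i$ are finite dimensional,
$$\Psi(\mathbf f)(x)=\Psi(f_1|_{\mathbb Rx_1},\dots,f_n|_{\mathbb Rx_n})(x)\qquad\text{for every }x=(x_1,\dots,x_n). \tag{13}$$
The inequality $\le$ is (N1) for the inclusions. For the converse, apply Lemma 3 to each single function $f_i$ and the point $x_i$. This yields $g_i$, $S_m^i$, $T^i$ and $z_i^{**}$. Put $\zeta:=(z_1^{**},\dots,z_n^{**})$. By (N1), (ii) and the $w^*$-lower semicontinuity of $\Psi(\mathbf g)^{**}$,
$$\begin{aligned}\Psi(f_1|_{\mathbb Rx_1},\dots,f_n|_{\mathbb Rx_n})(x)&\le\Psi(\mathbf g^{**})(\zeta)=\Psi(\mathbf g)^{**}(\zeta)\\&\le\sup_m\Psi(\mathbf g)(S_m^1x_1,\dots,S_m^nx_n)\le\Psi(\mathbf f)(x).\end{aligned}$$
This proves (13). Combining it with (10) we obtain, again in finite dimensions,
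$$\Psi(\mathbf f)(x)=\infty\quad\text{if }x_i\ne0\text{ and }f_i|_{\mathbb Rx_i}=\iota_0\text{ for some }i. \tag{14}$$

*Step 3: the signs.* If $a^i$ has coordinates of both signs, the restriction of $u_i^\omega$ to $\mathbb Ra^i$ is $\iota_0$. Then $c(\omega)=\infty$ by (12) and (14). In view of (6), all the coefficients of type $i$ in all the patterns of finite cost have one and the same sign $\varepsilon_i$.

Such coefficients exist for every $i$. Otherwise, by (11), the function $\Psi(0,\dots,0)$ on $\mathbb R^n$ would be infinite for $x_i\ne0$, contrary to (N2). Call a pattern *full* if all the types occur in it. By (6), there is a full pattern $\omega^0$ of finite cost.

*Step 4: the function $\kappa$.* For $(s,t)\in\mathbb P^2$ define $v_{(s,t)}\in\Gamma_+(\mathbb R)$ by $v_{(s,t)}(\tau):=t\tau+\iota_{[0,1/s]}(\tau)$. Set
$$k(p):=\Psi(v_{p_1},\dots,v_{p_n})(\varepsilon)\quad\text{for }p\in\mathbb P^{2n},\qquad k(p):=\infty\quad\text{otherwise}.$$
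By (N1), $k$ is nondecreasing on $\mathbb P^{2n}$. From $v_{\theta p_i}(\tau)=v_{p_i}(\theta\tau)$ we get
$$k(\theta p)=\Psi(v_{p_1},\dots,v_{p_n})(\theta\varepsilon)\le\theta k(p)\qquad\text{for }p\in\mathbb P^{2n},\ \theta\in(0,1].$$
By (13) and invariance under isomorphisms, for nonzero vectors $y_i$ of finite dimensional spaces we have
$$f_i(\tau y_i)=v_{p_i}(\tau)\ \ \forall i,\ \forall\tau\in\mathbb R\quad\Longrightarrow\quad\Psi(\mathbf f)(\varepsilon_1y_1,\dots,\varepsilon_ny_n)=k(p). \tag{15}$$

The function $k$ is convex. Indeed, given $p,p'\in\mathbb P^{2n}$, let $f_i(\alpha,\beta):=t_i\alpha+t_i'\beta$ on the triangle $\{\alpha,\beta\ge0,\ s_i\alpha+s_i'\beta\le1\}$, and $f_i:=\infty$ elsewhere in $\mathbb R^2$. For $y_\theta:=(1-\theta,\theta)$ with $\theta\in[0,1]$, (15) gives
$$k((1-\theta)p+\theta p')=\Psi(\mathbf f)(\varepsilon_1y_\theta,\dots,\varepsilon_ny_\theta),$$
which is a convex function of $\theta$.

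For a full pattern $\omega$ of finite cost define $p(\omega)\in\mathbb P^{2n}$ by $p_i(\omega):=\sum_{j:\,i_j=i}|a_j|\,(1,r_j)$. From (12), and (15) with $y_i=\varepsilon_ia^i$, we obtain
$$c(\omega)=k(p(\omega)). \tag{16}$$
In particular, $k$ is finite at all $p\in\mathbb P^{2n}$ with $p\le p(\omega^0)$. So $\bar p:=\frac12p(\omega^0)$ is an interior point of $\operatorname{dom}k$.

Let $\kappa$ be the restriction of $\overline k$ to $\mathbb R^{2n}_+$. By [10, Th. 7.5],
$$\kappa(p)=\lim_{\theta\downarrow0}k((1-\theta)p+\theta\bar p)\qquad\forall p\in\mathbb R^{2n}_+ . \tag{17}$$
Hence $\kappa$ is convex, lsc and nondecreasing, $\kappa(0)=0$, and $\kappa(\bar p)<\infty$.

*Step 5: $\Psi(\mathbf f)$ is the lsc hull of $F:=\triangle_{\kappa,\varepsilon}(\mathbf f)$.* Here the spaces $X_i$ are arbitrary. Suppose that $\varepsilon_ix_i\in L_{f_i}(p_i)$ for all $i$.

If $p\in\mathbb P^{2n}$, convexity gives $f_i(\tau\varepsilon_ix_i)\le v_{p_i}(\tau)$ for all $\tau$. So $\Psi(\mathbf f)(x)\le k(p)$ by (N1). For an arbitrary $p\in\mathbb R^{2n}_+$, apply this to $(1-\theta)x$ and $(1-\theta)p+\theta\bar p$, and let $\theta\downarrow0$. By (17) we get $\Psi(\mathbf f)(x)\le\kappa(p)$. Thus $\Psi(\mathbf f)\le\overline F$.

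Conversely, let $c(\omega)<\infty$ and $x\in\omega[\tilde{\mathbf f}]$. Then $\varepsilon_ix_i=\sum_{j:\,i_j=i}|a_j|y_j$ with $y_j\in L_{f_i}(1,r_j)$. If $\omega$ is full, it follows that $\varepsilon_ix_i\in L_{f_i}(p_i(\omega))$, and (16) gives $F(x)\le c(\omega)$.

In general, the pattern $\omega_\theta:=(1-\theta)\omega\oplus\theta\omega^0$ is full, and $(1-\theta)x\in\omega_\theta[\tilde{\mathbf f}]$. By (6),
$$F((1-\theta)x)\le(1-\theta)c(\omega)+\theta c(\omega^0).$$
Hence $\overline F(x)\le c(\omega)$, and (11) yields $\overline F\le\Psi(\mathbf f)$.

*Step 6: $\kappa$ has bounded sublevel sets.* Otherwise some sublevel set contains a ray issuing from $0$. By convexity $\kappa$ vanishes on this ray. By monotonicity it vanishes on a coordinate half-axis, say that of $s_i$ or that of $t_i$.

In the first case let $f_i$ be the indicator function of $\{(\alpha,\beta)\in\mathbb R^2\mid\beta\ge\alpha^2\}$. Then $(1,\beta)\in L_{f_i}(1/\beta,0)$ for all $\beta>0$. In the second case let $f_i(\alpha,\beta):=\alpha^2/\beta$ for $\beta>0$, $f_i(0,0):=0$, and $f_i:=\infty$ elsewhere. This function is lsc and sublinear, and $(1,\beta)\in L_{f_i}(0,1/\beta)$ for all $\beta>0$.

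In both cases take $f_l:=0$ on $\mathbb R$ for $l\ne i$. Let $x^\beta$ have $i$th component $\varepsilon_i(1,\beta)$ and all other components zero. Then $F(x^\beta)=0$ for $\beta>0$, so $\Psi(\mathbf f)(x^0)=0$ by Step 5. But the restriction of $f_i$ to $\mathbb R\times\{0\}$ is $\iota_0$, which contradicts (14).

Therefore $\kappa$ is a kernel. By Proposition 3 the function $F$ is lsc, and Step 5 gives (iii).

*Uniqueness.* Let $\Psi=\triangle_{\kappa,\varepsilon}$ for an arbitrary kernel $\kappa$, and let $p\in\mathbb P^{2n}$. The sets $L_{v_{p_i}}(q_i)$ lie in $\mathbb R_+$, and they contain $1$ exactly when $q_i\ge p_i$. So the domain of $\Psi(v_{p_1},\dots,v_{p_n})$ lies in $\prod_i\varepsilon_i\mathbb R_+$, and the value of this function at $\varepsilon$ is $\kappa(p)$, which is finite for small $p$. This determines $\varepsilon$ and the values of $\kappa$ on $\mathbb P^{2n}$. The remaining values are limits along segments, as in (17). □

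## 5 The formula without closure for functions of a common variable

We return to operations on functions defined on the same space.

**Proposition 5** *For a natural operation $\Phi$ the following are equivalent:*

(i) *formula* (E) *holds on every normed space;*

(ii) *formula* (E) *holds on some nonreflexive Banach space;*

(iii) *there exist an index $i$, a kernel $\kappa$ on $\mathbb R_+^2$ and a sign $\varepsilon$ such that $\Phi(\mathbf f)=\triangle_{\kappa,\varepsilon}(f_i)$ for all $X$ and all $\mathbf f\in\Gamma_+(X)^n$.*

*Proof* By Proposition 3, only (ii) ⇒ (iii) needs a proof. Since (E) implies (C), the representation (7) holds.

Let $\omega\in\Omega_+$ have coefficient vector $a$. Lemma 3, applied to $\mathbf u^\omega$ and $e=a$, gives
$$\Phi(\mathbf u^\omega|_{\mathbb Ra})(a)\le\Phi(\mathbf g^{**})(z^{**})=\Phi(\mathbf g)^{**}(z^{**})\le\sup_m\Phi(\mathbf g)(S_ma)\le c_\Phi(\omega).$$
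If two different types occur in $\omega$, then $u_l^\omega|_{\mathbb Ra}=\iota_0$ for every $l$. In that case $c_\Phi(\omega)=\infty$ by (N2).

By (6), a single type $i$ occurs in all the patterns of finite cost. So (7) shows that $\Phi(\mathbf f)=\Phi(f_i,\dots,f_i)$. It remains to apply Proposition 4, with $n=1$, to the operation $f\mapsto\Phi(f,\dots,f)$. □

Note that this result concerns both sums and convolutions. For $f+g$ and $f\vee g$ it shows that, in every nonreflexive Banach space, the qualification conditions of [12, Props. 6, 7] cannot be omitted; this is known from [11]. For $\overline{f\Box g}$ and $\overline{f\Diamond g}$ it shows that, in every such space, the weak\* closures in [12, Prop. 4 (ii), (iii)] cannot be replaced by norm closures. The same obstruction applies to every other natural operation which depends on at least two of its arguments.

Finally, we comment on the role of the class $\Gamma_+$. The necessary conditions above apply to any operation on $\Gamma$ whose restriction to $\Gamma_+$ is natural, since a formula valid on $\Gamma$ is valid on $\Gamma_+$. The equivalences themselves do not extend unchanged to $\Gamma$.

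To see this, let $\Phi(f):=f+\arctan f(0)$ for $f\in\Gamma(X)$, with $\arctan\infty:=\pi/2$. This operation satisfies (N1) and (N2), and it satisfies (E) because $f^{**}(0)=f(0)$. However, for $f(x)=(x-1)^2$ and $A:\mathbb R\to\{0\}$ one has $\Phi(\overline{Af})(0)=0$ and $\overline{A\Phi(f)}(0)=\pi/4$. We do not classify here the operations defined on the whole of $\Gamma$.
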